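# Exact constants for the multivariate frequency polygon on mixing random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest integrated mean squared error (IMSE) of the linear blend frequency polygon over all deterministic cell widths and anchors. The data are $\hat{\mathbf n}$ observations of a stationary random field with a square integrable marginal density on $\mathbb R^d$. If the two-site mixing coefficients are summable, the minimal IMSE is equivalent to that of an independent sample of explicit size. It is then of order $\hat{\mathbf n}^{-4/(4+d)}$ if and only if the density lies in the Sobolev space $H^2$, in which case we identify the limiting constant and all asymptotically optimal widths. For nonsummable, regularly varying mixing rates of negative index, we find the worst-case minimal IMSE on rectangles of bounded aspect ratio, with its exact constant. Imposing such a rate on block coefficients, or on Rosenblatt's coefficients for a time series, instead of two-site coefficients multiplies the worst-case effective sample size by exactly four. For power-logarithmic rates and bounded densities in $H^2$, we also obtain the exact constant when the conditional densities are bounded.

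**Keywords** Cell width · Frequency polygon · Long memory · Random field · Sharp constant · Strong mixing

## 1 Introduction

This paper concerns the best accuracy that a multivariate frequency polygon can reach on spatially dependent data. The estimator is the *linear blend frequency polygon* (LBFP) of Terrell (1983) and Hjort (1986), which interpolates a histogram multilinearly between the centres of its cells. For independent data see also Scott (1985, 2015), and for real-valued dependent data see Carbon et al. (1997) and Carbon (2006).

Let $\{X_{\mathbf i},\ \mathbf i\in\mathbb Z^N\}$ be a strictly stationary field with values in $\mathbb R^d$. Its marginal density $f$ is assumed throughout to be in $L^2$. For a set of sites $S$, let $\mathcal B(S)$ be the $\sigma$-field generated by the $X_{\mathbf i}$, $\mathbf i\in S$, and put
$$\alpha(S,S')=\sup\{|P(A\cap A')-P(A)P(A')|:\ A\in\mathcal B(S),\ A'\in\mathcal B(S')\}.$$
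The usual spatial mixing condition is
$$\alpha(S,S')\le h(\operatorname{Card}S,\operatorname{Card}S')\,\varphi(\operatorname{dist}(S,S')),\tag{1}$$
where $\varphi$ decreases to zero and, for instance, $h(n,m)=\min(n,m)$. We need only the *two-site* and *block* coefficients
$$\alpha(\mathbf i)=\alpha(\{\mathbf 0\},\{\mathbf i\}),\qquad \bar\alpha(\mathbf i)=\alpha(W_{\mathbf i},W_{\mathbf i}+\mathbf i),$$
where $W_{\mathbf i}=\{1,\dots,L_{\mathbf i}\}^N$ and $L_{\mathbf i}=\lfloor\|\mathbf i\|^{2/3}\rfloor$. Clearly $\alpha(\mathbf i)\le\bar\alpha(\mathbf i)$ for $\mathbf i\ne\mathbf 0$. When $N=1$, Rosenblatt's coefficient is $\alpha_R(k)=\alpha(\{j\le0\},\{j\ge k\})$, and $\bar\alpha(k)\le\alpha_R(|k|-L_k+1)$.

The field is observed on $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$. Put $\hat{\mathbf n}=n_1\cdots n_N$ and $\bar n=\hat{\mathbf n}^{1/N}$. Limits are taken along sequences for which $\min n_l\to\infty$ and the ratios $n_l/n_{l'}$ stay bounded.

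Theorem 1 of Carbon and Duchesne (2024) gives cell widths of order $\hat{\mathbf n}^{-1/(4+d)}$ and an IMSE that is $O(\hat{\mathbf n}^{-4/(4+d)})$. It assumes (1) with $\varphi(t)=O(t^{-\rho})$ for some $\rho>2N+3/2$, bounded conditional densities, three square integrable derivatives, and $f^{1/2}\in L^1$.

Several related results allow weaker assumptions. For $d=1$, El Machkouri (2013) obtains the pointwise asymptotic variance of the polygon under a mixing condition corresponding to $\rho>2N$. Johannes and Subba Rao (2007) bound the pointwise risk of kernel estimators for time series at any polynomial two-site rate, and Hall and Hart (1990) treat the IMSE for linear processes. For kernel estimators and independent data, Kabgani and Lotfian (2026) give the IMSE expansion in $H^2$, and Kerkyacharian and Picard (1993) characterize rates by smoothness.

The closest result is in Rio (2017, Chapter 1), who follows Mokkadem in the kernel case. It bounds the integrated variance of kernel and projection estimators by the bound for independent data times a multiple of $\sum_{k<n}\alpha(k)$. The *orders* of our upper bounds in Theorems 1 and 2 are the ones this method gives. Our contribution is the exact asymptotic value.

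- For summable $\alpha(\mathbf i)$, Theorem 1 gives an asymptotic equivalent of the minimal IMSE for every $f\in L^2$. It shows that $f\in H^2$ is necessary and sufficient for the rate $\hat{\mathbf n}^{-4/(4+d)}$.
- For nonsummable, regularly varying rates of negative index, Theorem 2 gives the exact worst case. The factor 4 in the classical covariance inequality is sharp for $\alpha$. For $\bar\alpha$ and $\alpha_R$ it can be replaced by 1, which is sharp.
- For power-logarithmic rates and $f\in H^2$, Theorem 3 gives the exact worst case under bounded conditional densities. At the critical exponent $\rho=N$ the answer differs from that of Theorem 2.

We know of no earlier sharp constants of the kind given in Theorems 2 and 3.

Section 2 states the assumptions and results, and Section 3 works out examples. Section 4 contains the lemmas and Section 5 the proofs of the theorems. The letter $C$ stands for a positive constant that may change from line to line.

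## 2 Assumptions and main results

A *grid* consists of an anchor $a\in\mathbb R^d$ and widths $b\in(0,\infty)^d$. Its cells are
$$J_k=\prod_{s=1}^d\big[a_s+(k_s-\tfrac12)b_s,\ a_s+(k_s+\tfrac12)b_s\big),\qquad k\in\mathbb Z^d,$$
and they have volume $v=b_1\cdots b_d$. Let $\hat p_k$ be the proportion of observations in $J_k$, and let $p_k=E\hat p_k$. The LBFP is
$$\hat f_{\mathbf n}=\frac1v\sum_k\hat p_k\Lambda_k,\qquad \Lambda_k(x)=\prod_{s=1}^d\Big(1-\Big|\frac{x_s-a_s}{b_s}-k_s\Big|\Big)_+ .$$
Write
$$\mathrm{IMSE}_{\mathbf n}(a,b)=E\|\hat f_{\mathbf n}-f\|_2^2=B(a,b)+V_{\mathbf n}(a,b),$$
where $B=\|E\hat f_{\mathbf n}-f\|_2^2$ and $V_{\mathbf n}$ is the integrated variance. With $\tau=(2/3)^d$, define
$$R_{\mathbf n}=\inf_{a,b}\mathrm{IMSE}_{\mathbf n}(a,b),\qquad R^0(m)=\inf_{a,b}\Big\{B(a,b)+\frac{\tau}{mv}\Big\}.$$
By Theorem 1 below, $R^0(m)$ is equivalent to the minimal IMSE for $m$ independent observations.

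Let $H^2$ be the space of $L^2$ functions whose weak derivatives up to order two are in $L^2$. For $f\in H^2$ and $c\in(0,\infty)^d$, put
$$A_{st}=\Big(\frac1{64}+\frac{\mathbf 1_{s=t}}{720}\Big)\int(\partial_s\partial_tf)^2,\qquad \Phi(c)=\sum_{s,t=1}^dA_{st}c_s^2c_t^2+\frac{\tau}{c_1\cdots c_d}.$$
Since $A_{st}\ge0$ and $A_{ss}>0$, the function $\Phi$ is strictly convex and coercive in $(\log c_1,\dots,\log c_d)$. It therefore has a unique minimizer $c^*$. Set $K(f)=\Phi(c^*)$ if $f\in H^2$, and $K(f)=\infty$ otherwise.

Given $m_{\mathbf n}\to\infty$, we say that *property* $\mathcal P(m_{\mathbf n})$ holds if
$$m_{\mathbf n}^{4/(4+d)}R_{\mathbf n}\to K(f)$$
and if, when $f\in H^2$, every sequence of grids satisfies
$$\mathrm{IMSE}_{\mathbf n}(a_{\mathbf n},b_{\mathbf n})\sim R_{\mathbf n}\quad\Longleftrightarrow\quad m_{\mathbf n}^{1/(4+d)}b_{\mathbf n}\to c^*.$$
Finally, let $\omega_{\mathbf n}(\mathbf i)=\hat{\mathbf n}^{-1}\operatorname{Card}\{\mathcal I_{\mathbf n}\cap(\mathcal I_{\mathbf n}-\mathbf i)\}$. For rectangles this equals $\prod_l(1-|i_l|/n_l)_+$.

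**Theorem 1** *Suppose that $\sum_{\mathbf i}\alpha(\mathbf i)<\infty$. Put*
$$\theta_{\mathbf n}=\sum_{\mathbf i}\omega_{\mathbf n}(\mathbf i)P(X_{\mathbf 0}=X_{\mathbf i}),\qquad m_{\mathbf n}=\hat{\mathbf n}/\theta_{\mathbf n}.$$
*Then $1\le\theta_{\mathbf n}\le4\sum_{\mathbf i}\alpha(\mathbf i)$, $R_{\mathbf n}\sim R^0(m_{\mathbf n})$, and $\mathcal P(m_{\mathbf n})$ holds. In particular, $R_{\mathbf n}=O(\hat{\mathbf n}^{-4/(4+d)})$ if and only if $f\in H^2$. The rectangles may be replaced by arbitrary finite sets of cardinality $\hat{\mathbf n}\to\infty$.*

**Remark 1** Under the hypotheses of Theorem 1 of Carbon and Duchesne (2024), the $\alpha(\mathbf i)$ are summable, $f\in H^2$ and $\theta_{\mathbf n}=1$. Their result is thus a special case. The factor $\theta_{\mathbf n}$ accounts for ties. A similar effect on kernel estimators was found by Sköld and Roberts (2003) for Metropolis–Hastings chains.

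For nonsummable coefficients we use the following assumptions.

**Assumption 1** For $\mathbf i\ne\mathbf 0$, the variable $X_{\mathbf i}$ has a conditional density given $X_{\mathbf 0}$, bounded by a constant $M$ that does not depend on $\mathbf i$.

**Assumption 2** The function $\varphi:[0,\infty)\to(0,\infty)$ is nonincreasing and regularly varying at infinity with index $-\rho$, where $0<\rho\le N$, and $\sum_{\mathbf i}\varphi(\|\mathbf i\|)=\infty$.

We consider the two mixing conditions
$$\limsup_{\|\mathbf i\|\to\infty}\ 4\alpha(\mathbf i)/\varphi(\|\mathbf i\|)\le1\tag{2}$$
and
$$\limsup_{\|\mathbf i\|\to\infty}\ \bar\alpha(\mathbf i)/\varphi(\|\mathbf i\|)\le1.\tag{3}$$
For $N=1$, condition (3) follows from
$$\limsup_{k\to\infty}\ \alpha_R(k)/\varphi(k)\le1.\tag{4}$$
Call a stationary field *admissible* if it satisfies (2), (3), condition (4) when $N=1$, and also (1) with $h=\min$ and a constant multiple of $\varphi$. Put
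$$\Sigma_{\mathbf n}(r)=\sum_{\|\mathbf i\|>r}\omega_{\mathbf n}(\mathbf i)\varphi(\|\mathbf i\|).$$

**Theorem 2** *Let Assumption 2 hold and put $m_{\mathbf n}=\hat{\mathbf n}/\Sigma_{\mathbf n}(0)$.*

*(i) If the field satisfies (2) or (3), then $\limsup R_{\mathbf n}/R^0(m_{\mathbf n})\le1$. If moreover $f\in H^2$, then for any anchors*
$$\limsup\ m_{\mathbf n}^{4/(4+d)}\,\mathrm{IMSE}_{\mathbf n}\big(a_{\mathbf n},\,c^*m_{\mathbf n}^{-1/(4+d)}\big)\le K(f).\tag{5}$$

*(ii) For every density $f\in L^2$ there is an admissible field with marginal density $f$ for which $R_{\mathbf n}\sim R^0(m_{\mathbf n})$ and $\mathcal P(m_{\mathbf n})$ holds.*

**Remark 2** The field in (ii) does not depend on $\mathbf n$ or on the grid. Bounding each covariance separately under (3) would give the effective size $m_{\mathbf n}/4$. Part (i) gains a factor of four over this, and part (ii) shows that nothing more can be gained.

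**Theorem 3** *Let $\varphi$ satisfy Assumption 2 and equal $\kappa t^{-\rho}(\log t)^{-\gamma}$ for large $t$. Thus $\kappa>0$, and either $\rho<N$, or $\rho=N$ and $\gamma\le1$. Put*
$$r_{\mathbf n}=\bar n^{\,d/(4+d)},\qquad m_{\mathbf n}=\frac{\hat{\mathbf n}}{1+\Sigma_{\mathbf n}(r_{\mathbf n})}.$$

*(i) If $f\in H^2$ and the field satisfies Assumption 1 and either (2) or (3), then (5) holds with this $m_{\mathbf n}$.*

*(ii) For every bounded density $f$ there is an admissible field with marginal density $f$ that satisfies Assumption 1 and $\mathcal P(m_{\mathbf n})$.*

*(iii) Every field that satisfies Assumption 1 and $\alpha(\mathbf i)=o(\|\mathbf i\|^{-N}/\log\|\mathbf i\|)$ has property $\mathcal P(\hat{\mathbf n})$.*

**Remark 3** If $\rho<N$, then $\Sigma_{\mathbf n}(r_{\mathbf n})\sim\Sigma_{\mathbf n}(0)\asymp\hat{\mathbf n}\varphi(\bar n)$, so Assumption 1 brings no gain. If $\rho=N$, let $s_N$ be the area of the unit sphere of $\mathbb R^N$, with $s_1=2$. Then
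$$\Sigma_{\mathbf n}(r_{\mathbf n})\sim\kappa s_N(\log\bar n)^{1-\gamma}\int_{d/(4+d)}^1u^{-\gamma}\,du.\tag{6}$$
Indeed, $\omega_{\mathbf n}\to1$ uniformly on $\|\mathbf i\|\le\bar n/\log\bar n$, where the sum can be compared with an integral. The remaining lags contribute $O((\log\bar n)^{-\gamma}\log\log\bar n)$. In particular, for $\rho=N$, $\gamma=1$ and bounded $f\in H^2$, the worst-case limit of $\hat{\mathbf n}^{4/(4+d)}R_{\mathbf n}$ under Assumption 1 is
$$K(f)\,\{1+\kappa s_N\log(1+4/d)\}^{4/(4+d)}.$$
Hence $o$ cannot be replaced by $O$ in (iii).

**Remark 4** Optimality here is among LBFPs on deterministic axis-parallel grids, and we make no claim about other estimators. The constants are sharp for (2), (3) and (4). For the class defined by (1) with $h=\min$ and a prescribed $\varphi$, the theorems determine the worst case only up to a constant factor.

## 3 Applications

### 3.1 Time series with long memory

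Let $N=1$ and consider the stationary sequences satisfying (4) with a given bounded density $f\in H^2$. By Theorems 2 and 3, the worst-case minimal IMSE is equivalent to $K(f)m_n^{-4/(4+d)}$, and the widths $c^*m_n^{-1/(4+d)}$ guarantee it. The table gives $m_n$ up to asymptotic equivalence.

| $\varphi(k)$ | Without Assumption 1 | With Assumption 1 |
|---|---|---|
| $\kappa k^{-\rho}$, $0<\rho<1$ | $\dfrac{(1-\rho)(2-\rho)}{2\kappa}\,n^\rho$ | $\dfrac{(1-\rho)(2-\rho)}{2\kappa}\,n^\rho$ |
| $\kappa/k$ | $\dfrac{n}{2\kappa\log n}$ | $\dfrac{(4+d)\,n}{8\kappa\log n}$ |
| $\kappa/(k\log k)$ | $\dfrac{n}{2\kappa\log\log n}$ | $\dfrac{n}{1+2\kappa\log(1+4/d)}$ |

### 3.2 A density with a jump

The river flow data of Carbon and Duchesne (2024) have a nearly exponential marginal before transformation. As a model of this situation, let $d=2$ and let $f$ be the product of the standard exponential and standard normal densities. Its Fourier transform has squared modulus $(1+\xi_1^2)^{-1}e^{-\xi_2^2}$. Lemma 2 below gives $B(a,b)\asymp b_1+b_2^4$ for $\|b\|\le1$, whatever the anchor.

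For summable $\alpha(\mathbf i)$, Theorem 1 then yields $R_{\mathbf n}\asymp\hat{\mathbf n}^{-4/9}$. This order is reached with $b_1\asymp\hat{\mathbf n}^{-4/9}$ and $b_2\asymp\hat{\mathbf n}^{-1/9}$. Widths of the usual order $\hat{\mathbf n}^{-1/6}$ give an IMSE of order $\hat{\mathbf n}^{-1/6}$.

## 4 Preliminary lemmas

Let $k(x)$ be the index of the cell containing $x$. Put $g(k)=\prod_sg_1(k_s)$, where $g_1(0)=1$, $g_1(\pm1)=1/4$ and $g_1=0$ elsewhere. Define
$$q=\sum_{k,l}g(k-l)p_kp_l,\qquad \Gamma(\mathbf i)=E\,g\{k(X_{\mathbf 0})-k(X_{\mathbf i})\}-q.$$
The use of random signs in the first lemma comes from Rio (2017, Chapter 1). We correlate the signs so that they reproduce the Gram matrix of the LBFP exactly.

**Lemma 1** *The following hold for every grid and every finite set of observed sites.*

*(i) We have $0\le q\le(3/2)^dv\|f\|_2^2$, $\Gamma(\mathbf 0)=1-q$, and*
$$\hat{\mathbf n}\,v\,V_{\mathbf n}/\tau=\sum_{\mathbf i}\omega_{\mathbf n}(\mathbf i)\Gamma(\mathbf i).\tag{7}$$

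*(ii) There is a random function $\sigma:\mathbb R^d\to\{-1,1\}$, constant on cells, with $E_\sigma\sigma(x)\sigma(y)=g\{k(x)-k(y)\}$. Consequently, with the covariance computed for fixed $\sigma$,*
$$\Gamma(\mathbf i)=E_\sigma\operatorname{cov}\{\sigma(X_{\mathbf 0}),\sigma(X_{\mathbf i})\},\qquad|\Gamma(\mathbf i)|\le4\alpha(\mathbf i)\le1.$$

*(iii) Under Assumption 1, $|\Gamma(\mathbf i)|\le(3/2)^dMv$ for $\mathbf i\ne\mathbf 0$.*

*(iv) If each cell of the grid $(a',b')$ is a union of cells of $(a,b)$, then $V_{\mathbf n}(a,b)\ge3^{-d}V_{\mathbf n}(a',b')$.*

**Proof** (i) Direct integration gives $\int\Lambda_k\Lambda_l=\tau v\,g(k-l)$. Hence
$$V_{\mathbf n}=\frac\tau v\sum_{k,l}g(k-l)\operatorname{cov}(\hat p_k,\hat p_l),\tag{8}$$
which is (7). Since $\sum_kg(k)=(3/2)^d$, we have $q\le(3/2)^d\sum_kp_k^2\le(3/2)^dv\|f\|_2^2$.

(ii) Choose a partition of $\mathbb Z$ at random: singletons with probability $1/2$, the pairs $\{2j,2j+1\}$ with probability $1/4$, and the pairs $\{2j-1,2j\}$ with probability $1/4$. Give its classes independent symmetric signs. The resulting sequence has covariance $g_1$. Take $d$ independent copies $\sigma^{(s)}$ and set $\sigma=\prod_s\sigma^{(s)}_{k_s}$ on $J_k$. The bound on $\Gamma$ holds because each realization of $\sigma$ has the form $2\cdot\mathbf 1_A-1$.

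(iii) Assumption 1 implies $f\le M$. Both terms in the definition of $\Gamma(\mathbf i)$ therefore lie in $[0,(3/2)^dMv]$.

(iv) The Fourier series of $\tau g$ is $\prod_s(2+\cos u_s)/3$, which lies in $[3^{-d},1]$. By (8), $3^{-d}H\le V_{\mathbf n}\le H$, where $H=v^{-1}\sum_k\operatorname{var}\hat p_k$. By the Cauchy–Schwarz inequality, merging cells does not increase $H$. □

We next treat the bias. Let $\tilde f(\xi)=\int e^{-\mathrm ix\cdot\xi}f(x)\,dx$ and $b\xi=(b_1\xi_1,\dots,b_d\xi_d)$, and put
$$\psi(u)=\min(1,\|u\|^2/\pi^2),\qquad\Omega(b)=(2\pi)^{-d}\int\psi(b\xi)^2|\tilde f(\xi)|^2\,d\xi.$$
The Fourier method below is standard in approximation theory; see Blu and Unser (1999) and, for related upper and lower estimates, Kolomoitsev and Skopina (2020). For smoother $f$, the leading term in (iii) is that of Hjort (1986) and Carbon and Duchesne (2024). We give a proof because we need uniformity over all grids.

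**Lemma 2** *(i) For every grid, $\Omega(b)/28\le B(a,b)\le7\,\Omega(b)$.*

*(ii) $\Omega(b)\to0$ as $b\to0$, and $\Omega(b)\ge c_f\min(1,\|b\|^4)$ for some $c_f>0$.*

*(iii) If $f\in H^2$, then $B(a,b)=\sum_{s,t}A_{st}b_s^2b_t^2+o(\|b\|^4)$ as $b\to0$, uniformly in $a$.*

**Proof** (i) A change of variables reduces the claim to $a=0$ and $b=(1,\dots,1)$. The Fourier transforms of $\mathbf 1_{J_0}$ and $\Lambda_0$ are then $\chi$ and $\chi^2$, where $\chi(u)=\prod_s\sin(u_s/2)/(u_s/2)$. For $u\in Q=[-\pi,\pi]^d$ and $k\in\mathbb Z^d$, put
$$z_k=\tilde f(u+2\pi k),\quad w_k=\chi(u+2\pi k),\quad y_k=w_k^2,\quad\zeta=\sum_kw_kz_k.$$
Parseval's formula gives $p_k=(2\pi)^{-d}\int_Q\zeta e^{\mathrm ik\cdot u}du$, so $\zeta=\sum_kp_ke^{-\mathrm ik\cdot u}$ almost everywhere. Applied to the densities $\mathbf 1_{J_0}$ and $\Lambda_0$, this identity shows that
$$\sum_kw_k^2=1,\qquad\lambda:=\sum_kw_k^3=\prod_s\{1-\tfrac12\sin^2(u_s/2)\}.$$
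It also shows that the Fourier transform of $E\hat f_{\mathbf n}$ at $u+2\pi k$ is $\zeta y_k$. Write $\psi=\psi(u)$, $\varrho=z-\zeta y$ and $|z|_*^2=\psi^2|z_0|^2+\sum_{k\ne0}|z_k|^2$. With $\|\cdot\|$ the $\ell^2$ norm,
$$B=(2\pi)^{-d}\int_Q\|\varrho\|^2du,\qquad\Omega=(2\pi)^{-d}\int_Q|z|_*^2\,du.$$
On $Q$ we have $\sin^2(u_s/2)\ge u_s^2/\pi^2$, $0<w_0\le1$ and $1-w_0\le\|u\|^2/24$. Therefore
$$1-\lambda\ge1-e^{-\psi/2}\ge\psi/3,\qquad1-w_0^2\le\psi,\qquad1-w_0^3\le5\psi/4.$$
In particular $\sum_{k\ne0}w_k^4\le(1-w_0^2)^2\le\psi^2$, so $|y|_*\le\sqrt2\,\psi$.

For the lower bound, note that $\sum_kw_k\varrho_k=(1-\lambda)\zeta$. Hence $\psi|\zeta|\le3\|\varrho\|$, and
$$|z|_*\le\|\varrho\|+|\zeta|\,|y|_*\le(1+3\sqrt2)\|\varrho\|\le\sqrt{28}\,\|\varrho\|.$$

For the upper bound, let $\delta_0$ be the unit vector with index $0$. Put $z'=z-z_0\delta_0$ and $\zeta'=\zeta-w_0z_0$. Then
$$\varrho=z_0(\delta_0-w_0y)+(z'-\zeta'y),\qquad\|z'-\zeta'y\|\le2\|z'\|.\tag{9}$$
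Moreover,
$$D(u):=\|\delta_0-w_0y\|^2=(1-w_0^3)^2+w_0^2\sum_{k\ne0}w_k^4\le3\psi^2.$$
The Cauchy–Schwarz inequality now gives $\|\varrho\|^2\le7|z|_*^2$.

(ii) The first claim follows by dominated convergence. For the second, integrate over a cube around the origin on which $|\tilde f|\ge1/2$, and use $\psi(b\xi)\ge\min(1,b_s^2\xi_s^2/\pi^2)$ for the largest $b_s$.

(iii) As $u\to0$, we have $1-w_0^3\sim\|u\|^2/8$. In $\sum_{k\ne0}w_k^4$, the indices with two or more nonzero coordinates contribute $O(\|u\|^8)$. The others contribute
$$(1+o(1))\sum_su_s^4\sum_{j\ne0}(2\pi j)^{-4}=(1+o(1))\sum_s\frac{u_s^4}{720}.$$
Let $D_0(u)=\|u\|^4/64+\sum_su_s^4/720$. Then $|D\mathbf 1_Q-D_0|(u)/\|u\|^4$ is bounded and tends to zero at the origin. Dominated convergence yields
$$(2\pi)^{-d}\int_{b\xi\in Q}D(b\xi)|\tilde f(\xi)|^2d\xi=\sum_{s,t}A_{st}b_s^2b_t^2+o(\|b\|^4).$$
Undo the change of variables in (9) and apply Minkowski's inequality. The square root of the left side then differs from $B(a,b)^{1/2}$ by at most
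$$2\Big\{(2\pi)^{-d}\int_{\|\xi\|\ge\pi/\|b\|}|\tilde f(\xi)|^2d\xi\Big\}^{1/2}.$$
This bound does not involve $a$, and it is $o(\|b\|^2)$ because $\int\|\xi\|^4|\tilde f|^2<\infty$. □

The next lemma reduces minimization over all grids to a variance computation.

**Lemma 3** *Let $m_{\mathbf n}\to\infty$ and $\beta=m_{\mathbf n}^{-1/(4+d)}$.*

*(i) If $\limsup m_{\mathbf n}vV_{\mathbf n}/\tau\le1$ along every sequence of grids with $b\to0$, then $\limsup R_{\mathbf n}/R^0(m_{\mathbf n})\le1$. If $m_{\mathbf n}vV_{\mathbf n}/\tau\to1$ along every such sequence, then $R_{\mathbf n}\sim R^0(m_{\mathbf n})$.*

*(ii) If $m_{\mathbf n}vV_{\mathbf n}/\tau\to1$ along every sequence of grids with $b_s\asymp\beta$ for all $s$, then $\mathcal P(m_{\mathbf n})$ holds.*

**Proof** (i) By Lemma 2, $0<R^0(m_{\mathbf n})\to0$, and $B(a,b)\to0$ forces $b\to0$. The first claim follows by using grids with $B+\tau/(m_{\mathbf n}v)\sim R^0(m_{\mathbf n})$. For the second, take grids with $\mathrm{IMSE}_{\mathbf n}\le R_{\mathbf n}+o(R^0(m_{\mathbf n}))$. Their bias tends to zero, so $b\to0$ and $\mathrm{IMSE}_{\mathbf n}\sim B+\tau/(m_{\mathbf n}v)\ge R^0(m_{\mathbf n})$.

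(ii) If $f\in H^2$ and $b/\beta\to c\in(0,\infty)^d$, then Lemma 2(iii) gives
$$\beta^{-4}\mathrm{IMSE}_{\mathbf n}\to\Phi(c).\tag{10}$$

Now let $f\in L^2$, and consider any subsequence of grids along which $\beta^{-4}\mathrm{IMSE}_{\mathbf n}$ is bounded. Lemma 2 gives $\|b\|\le C_1\beta$ for some $C_1$. Suppose that $\min_sb_s/\beta\to0$ along a further subsequence. Fix $\eta\in(0,1)$ and merge $\lceil\eta\beta/b_s\rceil$ consecutive cells in each direction $s$. The new widths satisfy $\eta\beta\le b_s'\le b_s+\eta\beta$, so eventually the new volume is at most $2\eta(C_1+1)^{d-1}\beta^d$. By Lemma 1(iv) and the hypothesis,
$$\liminf\beta^{-4}V_{\mathbf n}(a,b)\ge\frac{3^{-d}\tau}{2\eta(C_1+1)^{d-1}}.$$
For small $\eta$ this contradicts boundedness.

Hence $b/\beta$ stays in a compact subset of $(0,\infty)^d$. If $c$ is a limit point, Lemma 2(i) and Fatou's lemma give $\int\|c\xi\|^4|\tilde f(\xi)|^2d\xi<\infty$, that is, $f\in H^2$. Thus $\beta^{-4}R_{\mathbf n}\to\infty$ when $f\notin H^2$. When $f\in H^2$, both parts of $\mathcal P(m_{\mathbf n})$ follow from this compactness, from (10), and from the uniqueness of $c^*$. □

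The following lemma removes the factor 4 under block mixing. The idea is that a block average is far from its mean only on a rare event, and two rare events cannot have a large negative covariance. We use the inequality of Ibragimov (1962): if $Y$ and $Y'$ are bounded and measurable with respect to $\mathcal B(S)$ and $\mathcal B(S')$, then
$$|\operatorname{cov}(Y,Y')|\le4\alpha(S,S')\|Y\|_\infty\|Y'\|_\infty.\tag{11}$$
We also use two standard consequences of Assumption 2 (Bingham et al. 1987). The first is $\varphi(t)=t^{-\rho+o(1)}$. The second is Potter's bound
$$\varphi(tu)\le Cu^{-\rho/2}\varphi(t)\qquad\text{for }u\ge1/4\text{ and large }t.\tag{12}$$

**Lemma 4** *Suppose that Assumption 2 and either (2) or (3) hold. If $r\to\infty$, $r=o(\bar n)$ and $b\to0$, then*
$$\sum_{\|\mathbf i\|>r}\omega_{\mathbf n}(\mathbf i)\Gamma(\mathbf i)\le(1+o(1))\,\Sigma_{\mathbf n}(r).$$

**Proof** Under (2) this is immediate from Lemma 1(ii). Assume (3). Then $|\Gamma(\mathbf j)|\le4\alpha(\mathbf j)\le C\varphi(\|\mathbf j\|)$.

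*Step 1: covariances of block averages.* Let $F_L(\mathbf j)=L^{-N}\prod_l(1-|j_l|/L)_+$, whose sum over $\mathbb Z^N$ is one. Put
$$\bar\Gamma(\mathbf i)=\sum_{\mathbf j}F_{L_{\mathbf i}}(\mathbf j-\mathbf i)\Gamma(\mathbf j).$$
Fix $\sigma$ and let $\mu_\sigma=E\sigma(X_{\mathbf 0})$. Let $U$ and $U'$ be the averages of $\sigma(X_{\mathbf j})-\mu_\sigma$ over $W_{\mathbf i}$ and $W_{\mathbf i}+\mathbf i$. They have the same law and are bounded by $1+|\mu_\sigma|\le2$. By Lemma 1(ii),
$$\bar\Gamma(\mathbf i)=E_\sigma\operatorname{cov}(U,U'),\qquad E_\sigma\mu_\sigma^2=q.$$
For $\varepsilon>0$, Chebyshev's inequality gives
$$P(|U|>\varepsilon)\le\eta_{\mathbf i}:=4\varepsilon^{-2}L_{\mathbf i}^{-N}\sum_{\|\mathbf j\|\le\sqrt NL_{\mathbf i}}\alpha(\mathbf j)\le\|\mathbf i\|^{-2\rho/3+o(1)}.$$
The bound $\eta_{\mathbf i}$ depends on neither $\sigma$ nor the grid, and $\eta_{\mathbf i}^2=o(\varphi(\|\mathbf i\|))$.

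Write $U=U_1+U_2$ with $U_1=U\mathbf 1_{|U|>\varepsilon}$, and split $U'$ in the same way. By (11),
$$|\operatorname{cov}(U_1,U_2')|+|\operatorname{cov}(U_2,U')|\le16\varepsilon\,\bar\alpha(\mathbf i).$$
Since $P(|U|>\varepsilon,\ |U'|>\varepsilon)\le\bar\alpha(\mathbf i)+\eta_{\mathbf i}^2$, we also have
$$|\operatorname{cov}(U_1,U_1')|\le E|U_1U_1'|+E|U_1|\,E|U_1'|\le(1+|\mu_\sigma|)^2\{\bar\alpha(\mathbf i)+2\eta_{\mathbf i}^2\}.$$
Averaging over $\sigma$ gives
$$\bar\Gamma(\mathbf i)\le(1+\sqrt q)^2\{\bar\alpha(\mathbf i)+2\eta_{\mathbf i}^2\}+16\varepsilon\,\bar\alpha(\mathbf i).$$
Here $q\to0$ and $\varepsilon$ is arbitrary. Therefore
$$\sum_{\|\mathbf i\|>r}\omega_{\mathbf n}(\mathbf i)\bar\Gamma(\mathbf i)\le(1+o(1))\,\Sigma_{\mathbf n}(r).\tag{13}$$

*Step 2: removing the averaging.* The left side of (13) equals $\sum_{\mathbf j}\tilde\omega(\mathbf j)\Gamma(\mathbf j)$, where
$$\tilde\omega(\mathbf j)=\sum_{\|\mathbf i\|>r}\omega_{\mathbf n}(\mathbf i)F_{L_{\mathbf i}}(\mathbf j-\mathbf i).$$
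Both $\tilde\omega(\mathbf j)$ and $\omega_{\mathbf n}(\mathbf j)\mathbf 1_{\|\mathbf j\|>r}$ vanish unless $r/2<\|\mathbf j\|\le C\bar n$. Fix such a $\mathbf j$. If $F_{L_{\mathbf i}}(\mathbf j-\mathbf i)$ or $F_{L_{\mathbf j}}(\mathbf j-\mathbf i)$ is nonzero, then $\|\mathbf i-\mathbf j\|\le C\|\mathbf j\|^{2/3}$. There are $O(L_{\mathbf j}^N)$ such $\mathbf i$. For them, uniformly in $\mathbf j$, we have $L_{\mathbf i}/L_{\mathbf j}\to1$ and
$$F_{L_{\mathbf i}}(\mathbf j-\mathbf i)-F_{L_{\mathbf j}}(\mathbf j-\mathbf i)=o(L_{\mathbf j}^{-N}),\qquad\omega_{\mathbf n}(\mathbf i)-\omega_{\mathbf n}(\mathbf j)=O(\bar n^{-1/3}).$$
Hence $\tilde\omega(\mathbf j)-\omega_{\mathbf n}(\mathbf j)\mathbf 1_{\|\mathbf j\|>r}$ is uniformly $o(1)$ outside the shell $|\|\mathbf j\|-r|\le Cr^{2/3}$, and it is bounded on that shell. Replacing $\bar\Gamma$ by $\Gamma$ in (13) thus changes the sum by at most
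$$o(1)\sum_{r/2<\|\mathbf j\|\le C\bar n}\varphi(\|\mathbf j\|)+Cr^{N-1/3}\varphi(r).\tag{14}$$
We have $\omega_{\mathbf n}\ge1/2$ on a ball of radius proportional to $\bar n$, and the sums of $\varphi$ over consecutive dyadic shells are comparable. So the sum in (14) and $r^N\varphi(r)$ are both $O(\Sigma_{\mathbf n}(r))$. It follows that (14) is $o(\Sigma_{\mathbf n}(r))$. □

We finally construct the extremal fields. Poisson balls with heavy-tailed radii are a known source of long memory (Kaj et al. 2007). Letting one ball hide the others is borrowed from Matheron's dead leaves model.

**Lemma 5** *Let Assumption 2 hold and let $t_0\ge1$. For $t\ge t_0$, let $G_t$ be a random probability measure on $\mathbb R^d$ with mean $f(x)\,dx$, whose law depends measurably on $t$. Then there is an admissible field with marginal density $f$ such that, for $\mathbf i\ne\mathbf 0$, the law of $(X_{\mathbf 0},X_{\mathbf i})$ is*
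$$(1-|\nu_{\mathbf i}|)\,f\otimes f+\int E(G_t\otimes G_t)\,\nu_{\mathbf i}(dt).\tag{15}$$
*Here $\nu_{\mathbf i}$ is a measure on $t\ge\max(t_0,\|\mathbf i\|/2)$ with total mass $|\nu_{\mathbf i}|\sim\varphi(\|\mathbf i\|)$, and $\nu_{\mathbf i}(dt)\le C\varphi(t)\,dt/t$ uniformly in $\mathbf i$.*

**Proof** *Construction.* Take a Poisson process of closed balls $\mathbb B(y,t)\subset\mathbb R^N$ with intensity $c_0t^{-N-1}\varphi(t)\,dy\,dt$ on $t\ge t_0$. With $e$ a unit vector and $|\cdot|$ denoting volume, the constant is defined by
$$c_0^{-1}=\int_{1/2}^\infty|\mathbb B(0,u)\cap\mathbb B(e,u)|\,u^{-N-1-\rho}\,du.$$
By (12), the mean number of balls of radius at least $t$ that cover a given site is at most $C\varphi(t)$. In particular, each site is covered by finitely many balls.

Mark each ball of radius $t$ with an independent copy of $G_t$. Given the marked process, draw the $X_{\mathbf i}$ independently, each from the mark of the largest ball covering $\mathbf i$, or from $f$ if there is none. This field is strictly stationary and has marginal density $f$.

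Let $Z(x,\delta)$ be the mean number of balls that come within distance $\delta$ of both $0$ and $x$. Thus
$$Z(x,\delta)=c_0\int_{t_0}^\infty|\mathbb B(0,t+\delta)\cap\mathbb B(x,t+\delta)|\,t^{-N-1}\varphi(t)\,dt.$$
Substituting $t=\|x\|u$ and using (12) with dominated convergence, we get
$$Z(x,\delta)\sim\varphi(\|x\|)\qquad\text{when }\|x\|\to\infty\text{ and }\delta=o(\|x\|).\tag{16}$$

*Two-site laws.* Let $\nu_{\mathbf i}(dt)$ be the probability that $\mathbf 0$ and $\mathbf i$ use the same ball and that its radius lies in $dt$. Conditioning on the unmarked balls gives (15). By the Mecke formula (Last and Penrose 2017),
$$\nu_{\mathbf i}(dt)=c_0\,|\mathbb B(0,t)\cap\mathbb B(\mathbf i,t)|\;P(\text{no ball of radius}>t\text{ covers }\mathbf 0\text{ or }\mathbf i)\;t^{-N-1}\varphi(t)\,dt.$$
This gives the stated support and the bound on $\nu_{\mathbf i}$. The probability in the formula is at least $1-C\varphi(\|\mathbf i\|/2)$ on the support. Hence $|\nu_{\mathbf i}|\sim Z(\mathbf i,0)\sim\varphi(\|\mathbf i\|)$.

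Each law $E(G_t\otimes G_t)$ has marginals $f$, and the covariance of two indicators never exceeds $1/4$ in absolute value. So (15) gives $4\alpha(\mathbf i)\le|\nu_{\mathbf i}|$, which proves (2).

*Mixing of sets.* Let $S$ and $S'$ be disjoint, and let $\Pi$ be the process of marked balls that meet both. Given $\Pi$, the $\sigma$-fields $\mathcal B(S)$ and $\mathcal B(S')$ are independent. Thus, for $A\in\mathcal B(S)$ and $A'\in\mathcal B(S')$,
$$P(A\cap A')-P(A)P(A')=\operatorname{cov}\{P(A\mid\Pi),P(A'\mid\Pi)\}.$$
Each conditional probability lies in $[0,1]$ and is constant on $\{\Pi=\emptyset\}$. Its variance is therefore at most $P(\Pi\ne\emptyset)$, and so
$$\alpha(S,S')\le E\operatorname{Card}\Pi.$$
A ball of $\Pi$ has radius at least $\operatorname{dist}(S,S')/2$ and covers a site of the smaller set. This gives (1) with $h=\min$ and a multiple of $\varphi$; for intersecting sets that bound is trivial. Next, $\bar\alpha(\mathbf i)\le Z(\mathbf i,\sqrt NL_{\mathbf i})$ for large $\mathbf i$, so (3) follows from (16). Finally, when $N=1$, an interval meeting both $\{j\le0\}$ and $\{j\ge k\}$ covers $0$ and $k$. Hence $\alpha_R(k)\le Z(k,0)$, which gives (4). □

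## 5 Proofs

**Proof of Theorem 1** The variable $g\{k(X_{\mathbf 0})-k(X_{\mathbf i})\}$ lies in $[0,1]$. It equals one if $X_{\mathbf 0}=X_{\mathbf i}$ and vanishes if $\|X_{\mathbf 0}-X_{\mathbf i}\|>2\|b\|$. Along any sequence of grids with $b\to0$, it follows that for each $\mathbf i$
$$|\Gamma(\mathbf i)-P(X_{\mathbf 0}=X_{\mathbf i})|\le P(0<\|X_{\mathbf 0}-X_{\mathbf i}\|\le2\|b\|)+q\to0.$$
Lemma 1(ii) then implies $P(X_{\mathbf 0}=X_{\mathbf i})\le4\alpha(\mathbf i)$, which gives the bounds on $\theta_{\mathbf n}$. Since $0\le\omega_{\mathbf n}\le1$, identity (7) and dominated convergence yield
$$|\hat{\mathbf n}vV_{\mathbf n}/\tau-\theta_{\mathbf n}|\le\sum_{\mathbf i}|\Gamma(\mathbf i)-P(X_{\mathbf 0}=X_{\mathbf i})|\to0.$$
Thus $m_{\mathbf n}vV_{\mathbf n}/\tau\to1$, and both parts of Lemma 3 apply. The shape of $\mathcal I_{\mathbf n}$ has not been used. □

**Proof of Theorem 2** Assumption 2 implies $\Sigma_{\mathbf n}(0)\to\infty$ and $m_{\mathbf n}\to\infty$.

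(i) Choose $r\to\infty$ so slowly that $r=o(\bar n)$ and $r^N=o(\Sigma_{\mathbf n}(0))$. Since $|\Gamma|\le1$, the lags $\|\mathbf i\|\le r$ contribute $o(\Sigma_{\mathbf n}(0))$ to (7). Lemma 4 handles the other lags, and so $\limsup m_{\mathbf n}vV_{\mathbf n}/\tau\le1$ whenever $b\to0$. Lemma 3(i) gives the first claim, and Lemma 2(iii) gives (5).

(ii) Apply Lemma 5 with $G_t$ the point mass at a random point of density $f$. By (15), $\Gamma(\mathbf i)=(1-q)|\nu_{\mathbf i}|$ for $\mathbf i\ne\mathbf 0$. Whenever $b\to0$, identity (7) gives
$$\hat{\mathbf n}vV_{\mathbf n}/\tau=(1-q)\Big\{1+\sum_{\mathbf i\ne\mathbf 0}\omega_{\mathbf n}(\mathbf i)|\nu_{\mathbf i}|\Big\}\sim\Sigma_{\mathbf n}(0).$$
Both parts of Lemma 3 apply. □

**Proof of Theorem 3** Put $\Theta=1+\Sigma_{\mathbf n}(r_{\mathbf n})$ and $\beta=m_{\mathbf n}^{-1/(4+d)}$. By Remark 3, $\Theta\asymp\hat{\mathbf n}\varphi(\bar n)$ if $\rho<N$, and $\Theta\asymp(\log\bar n)^{1-\gamma}$ if $\rho=N$. In (i) and (ii) we consider any sequence of grids with $b_s\asymp\beta$ for all $s$. Then
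$$v\asymp\beta^d=\Theta^{d/(4+d)}r_{\mathbf n}^{-N}.$$

(i) We first show that the lags $0<\|\mathbf i\|\le r_{\mathbf n}$ contribute $o(\Theta)$ to (7). By Lemma 1(iii), their contribution is $O(vr_{\mathbf n}^N)=O(\Theta^{d/(4+d)})$. This suffices when $\Theta\to\infty$.

In the remaining case, $\rho=N$, $\gamma=1$ and $v\asymp r_{\mathbf n}^{-N}$. Use Lemma 1(iii) up to distance $r_{\mathbf n}/\log r_{\mathbf n}$, and the bound $|\Gamma|\le C\varphi$ beyond it. The contribution is at most
$$C(\log r_{\mathbf n})^{-N}+C\,\frac{\log\log r_{\mathbf n}}{\log r_{\mathbf n}}\to0.$$

Together with $\Gamma(\mathbf 0)\le1$ and Lemma 4, this proves
$$\hat{\mathbf n}vV_{\mathbf n}/\tau\le(1+o(1))\,\Theta.\tag{17}$$
Now (5) follows from Lemma 2(iii).

(ii) *The marks.* We replace the point masses of the previous proof by densities on small cubes. Put
$$\delta_t=1/\log t,\qquad\ell_t=\{\varphi(t)\log^3t\}^{1/d}.$$
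Take $t_0$ so large that both are decreasing and smaller than one on $[t_0,\infty)$. Partition $\mathbb R^d$ into the cubes $\ell_t(k+[0,1)^d)$, $k\in\mathbb Z^d$. Call a cube $J$ *heavy* if $\int_Jf\ge\delta_t\ell_t^d$, and let $H_t$ be the union of the heavy cubes. Put
$$f_t=f-(1-\delta_t)f\mathbf 1_{H_t},\qquad\varepsilon_t=\int f_t\ge\delta_t.$$
For each heavy $J$, let $G_t$ have density $f\mathbf 1_J/\int_Jf$ with probability $(1-\delta_t)\int_Jf$. With the remaining probability $\varepsilon_t$, let it have density $f_t/\varepsilon_t$. Then $G_t$ has mean $f$, and its density is at most
$$\frac{\|f\|_\infty}{\delta_t\ell_t^d}=\frac{\|f\|_\infty}{\varphi(t)\log^2t}.$$
Consider the admissible field of Lemma 5 with these marks. By (15), the joint density of $(X_{\mathbf 0},X_{\mathbf i})$ at $(x,y)$ is at most
$$f(x)\,\|f\|_\infty\Big\{1+C\int_{t_0}^\infty\frac{dt}{t\log^2t}\Big\}.$$
So Assumption 1 holds. Inequality (17) holds as well, since its proof did not use $f\in H^2$.

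By continuity of translations in $L^1$, the function obtained by averaging $f$ over the cells of a grid converges to $f$ in $L^1$ as the widths tend to zero, uniformly in the anchor. Let $\bar f_t$ be this function for the cubes of side $\ell_t$. Then
$$\varepsilon_t\le\delta_t+\int\min(\bar f_t,\delta_t)\le\delta_t+\|\bar f_t-f\|_1+\int\min(f,\delta_t)\to0\qquad(t\to\infty).$$

*The covariances.* Let $Y$ and $Y'$ be drawn independently from the same realization of $G_t$. By (15) and Lemma 1(ii), $\Gamma(\mathbf i)=\int\Gamma_t\,\nu_{\mathbf i}(dt)$ for $\mathbf i\ne\mathbf 0$, where
$$\Gamma_t=E\,g\{k(Y)-k(Y')\}-q=E_\sigma\operatorname{var}\Big(\int\sigma\,dG_t\Big)\ge0.$$
With probability at least $1-\varepsilon_t$, the points $Y$ and $Y'$ lie in a common cube of side $\ell_t$. They then lie in the same cell of the grid $(a,b)$, unless some coordinate of $Y$ is within $\ell_t$ of a cell boundary. That boundary layer fills at most a fraction $2\ell_t\sum_sb_s^{-1}$ of each cell. Let $\bar f$ be the average of $f$ over the cells of $(a,b)$. Since $g\ge0$ and $Y$ has density $f$,
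$$\Gamma_t\ge1-\varepsilon_t-2\ell_t\sum_sb_s^{-1}-\|f-\bar f\|_1-q.\tag{18}$$

*The lower bound.* We choose $t_{\mathbf n}\ge r_{\mathbf n}$ such that
$$\ell_{t_{\mathbf n}/2}=o(\beta),\qquad\Sigma_{\mathbf n}(r_{\mathbf n})-\Sigma_{\mathbf n}(t_{\mathbf n})=o(\Theta).\tag{19}$$

If $\rho<N$, take $t_{\mathbf n}=\bar n/\log\bar n$. Then $\ell_{t_{\mathbf n}/2}^d=\bar n^{-\rho+o(1)}$, whereas $\beta^d=\bar n^{-\rho d/(4+d)+o(1)}$. The difference in (19) is $O(t_{\mathbf n}^N\varphi(t_{\mathbf n}))=o(\hat{\mathbf n}\varphi(\bar n))$.

If $\rho=N$, take $t_{\mathbf n}=r_{\mathbf n}(\log\bar n)^{4+|\gamma|}$. Then $\ell_{t_{\mathbf n}/2}^d=o(r_{\mathbf n}^{-N})=o(\beta^d)$. The difference in (19) is $O((\log\bar n)^{-\gamma}\log\log\bar n)=o(\Theta)$.

By (18) and (19), $\Gamma_t\ge1-o(1)$ uniformly for $t\ge t_{\mathbf n}/2$. Hence $\Gamma(\mathbf i)\ge(1-o(1))\varphi(\|\mathbf i\|)$ uniformly for $\|\mathbf i\|>t_{\mathbf n}$. All the other terms of (7) are nonnegative, so
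$$\hat{\mathbf n}vV_{\mathbf n}/\tau\ge1-q+(1-o(1))\,\Sigma_{\mathbf n}(t_{\mathbf n})=(1-o(1))\,\Theta.$$
With (17), this gives $m_{\mathbf n}vV_{\mathbf n}/\tau\to1$. Lemma 3(ii) yields $\mathcal P(m_{\mathbf n})$.

(iii) Let $b_s\asymp\hat{\mathbf n}^{-1/(4+d)}$ for all $s$, so that $v\asymp r_{\mathbf n}^{-N}$. Parts (ii) and (iii) of Lemma 1 give
$$\sum_{\mathbf i\ne\mathbf 0}\omega_{\mathbf n}(\mathbf i)|\Gamma(\mathbf i)|\le Cv\,r_{\mathbf n}^{N/2}+o(1)\sum_{\sqrt{r_{\mathbf n}}<\|\mathbf i\|\le C\bar n}\frac{1}{\|\mathbf i\|^N\log\|\mathbf i\|}.$$
The last sum is bounded, so the right side tends to zero. By (7), $\hat{\mathbf n}vV_{\mathbf n}/\tau\to1$, and Lemma 3(ii) yields $\mathcal P(\hat{\mathbf n})$. □
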